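# Two-Stage Stochastic Variational Inequalities: the complexity of many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of two-stage stochastic variational inequalities when the dimension of each stage is fixed and the scenarios are listed explicitly. The data are continuous and piecewise affine, the constraints are boxes, and no monotonicity is assumed. With one here-and-now variable, an exact solution can be computed in polynomial time. With two, the problem is PPAD-complete, even for scalar recourse. It remains so for affine data with a bounded number of recourse variables. In any fixed dimension, for normalized data, the expected residual can be brought below $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. As an application, we show that computing a two-period Walras equilibrium with incomplete markets to a prescribed number of bits is PPAD-hard, even when the numbers of agents, goods and activities are bounded.

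**Keywords:** stochastic variational inequalities, expected residual minimization, scenario decomposition, PPAD, Walras equilibrium, incomplete markets.

**AMS Classification:** 90C33, 90C15, 68Q17, 91B50

## 1 Introduction

A stochastic equilibrium model is often large only because it has many scenarios. Each scenario poses a small problem, and these problems interact through a few decisions taken before the uncertainty is resolved. Decomposition methods rest on the hope that such a model is not much harder than its parts.

When Chen, Pong and Wets [9] introduced two-stage stochastic variational inequalities, they raised the question of solving them for a large number of scenarios. They singled out a Walras model, which need not be monotone, as one that calls for decomposition. We determine how far the two-stage structure alone can help.

We consider their model with finite support: find $x\in D$ and $(u_\xi\in C_\xi,\ \xi\in\Xi)$ such that

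$$-\mathbb E[G(\boldsymbol\xi,x,u_{\boldsymbol\xi})]\in N_D(x),\qquad -F(\xi,x,u_\xi)\in N_{C_\xi}(u_\xi)\quad\forall\,\xi\in\Xi, \tag{1}$$

with

- $\Xi$ a list of $\nu$ scenarios with rational probabilities $p_\xi>0$;
- $D\subset\mathbb R^{n_1}$ and $C_\xi\subset\mathbb R^{n_2}$ compact rational boxes with nonempty interior, and $N_D$, $N_{C_\xi}$ their normal cones;
- $G(\xi,\cdot,\cdot)$ and $F(\xi,\cdot,\cdot)$ continuous and piecewise affine, each coordinate being given as a maximum of minima of rational affine functions.

We write $\mathrm{SVI}(n_1,n_2)$ for the problem of computing an exact solution when $n_1,n_2\ge1$ are fixed. Numbers are encoded in binary.

A solution always exists, so the relevant complexity class is PPAD [22]. Its complete problems include finding a Nash equilibrium of an arbitrary bimatrix game [7, 12], and no polynomial algorithm is known for them. Our main result is a sharp threshold:

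> $\mathrm{SVI}(n_1,n_2)$ is solvable in polynomial time if $n_1=1$, and is PPAD-complete if $n_1\ge2$.

Thus scalar scenario problems of bounded combinatorial size, coupled by two expectations, are already as hard as general box-constrained affine variational inequalities. With a single expectation the problem is tractable, although there may be exponentially many ways of combining the second-stage solutions.

In §2 we place the problem among earlier results through a series of examples. In §3 we relate exact solutions to Expected Residual Minimization (ERM) and give an approximation scheme. The hardness theorem is proved in §4 and applied to the Walras model in §5. Finally, §6 gives the algorithm for $n_1=1$.

## 2 Tractable and intractable models: Examples

**2.1 Example** Monotone problems. *If the data are affine and $(G,F)$ is monotone in $(x,u)$, then (1) is solvable in polynomial time by convex quadratic programming.*

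**Detail.** Monotone problems can also be decomposed by progressive hedging [23]. Much of the sampling theory rests on uniqueness of the second-stage solution, cf. [10]. Proposition 3.4 shows that uniqueness also gives a polynomial algorithm in fixed dimension. □

**2.2 Example** A large second stage. *If $n_2$ may grow, then (1) is PPAD-hard with a single scenario.*

**Detail.** Affine variational inequalities of growing dimension are PPAD-complete over boxes and over all non-Euclidean $\ell_p$-balls, see [1]. So are planar fixed point problems described by a circuit, by results of Chen and Deng [6] and Mehta [20]. Such a circuit can be placed in one large second stage, where the gates read each other's values directly. This is not possible in $\mathrm{SVI}(n_1,n_2)$, where no scenario sees the variables of another. □

**2.3 Example** Implicit distributions. *Two-stage stochastic linear programs are #P-hard when the distribution is given implicitly.*

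**Detail.** See [14, 18], and [4] for small second stages. The difficulty there lies in integration. In (1), the expectation is an explicit finite sum. □

**2.4 Example** Aggregative and anonymous games. *If scenarios are viewed as players, then (1) resembles a game with an $n_1$-dimensional aggregator.*

**Detail.** Approximate equilibria of such games can be found by discretizing the aggregator [11], and Proposition 3.4 uses this idea. The hardness result closest in spirit to ours is due to Chen, Durfee and Orfanou [8]: anonymous games with seven strategies are PPAD-complete at exponential precision. There, however, a player's expected payoff depends on the whole distribution of the strategy counts, whose dimension grows with the number of players. □

**2.5 Example** Walras equilibrium with incomplete markets [9, Example 2.4]. *Given prices $p^1$ today and $p^2_\xi$ in state $\xi$, each agent chooses activity levels $y\ge0$ and consumption $c^1,c^2_\xi\ge0$ to maximize $v^1(c^1)+\mathbb E[v^2(c^2_{\boldsymbol\xi})]$ subject to*

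$$\langle p^1,c^1+T^1y-e^1\rangle\le0,\qquad \langle p^2_\xi,c^2_\xi-T^2_\xi y-e^2_\xi\rangle\le0\quad\forall\,\xi\in\Xi .$$

*An equilibrium consists of nonnegative prices and optimal plans such that, in every market, consumption plus inputs does not exceed endowments plus outputs.*

**Detail.** Suppose the utilities are separable, piecewise linear and concave. Equilibria of exchange economies with complete markets are then PPAD-hard to compute in general [5]. They are computable in polynomial time when the number of agents or of goods is fixed [13]. Theorem 5.1 shows that fixing both numbers does not suffice for the two-period model. □

## 3 Expected residuals and approximate solutions

**3.1 Definition** (Residuals). *For a box $Z$, a point $z\in Z$ and a vector $\phi$, let*

$$r_Z(z,\phi)=\max_{v\in Z}\ \langle z-v,\phi\rangle-\tfrac12\|z-v\|^2$$

*be the regularized gap [16]. The expected residual of a feasible pair $(x,u)$ is*

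$$\Theta(x,u)=r_D\big(x,\mathbb E[G]\big)+\mathbb E\big[r_{C_{\boldsymbol\xi}}(u_{\boldsymbol\xi},F)\big].$$

*Its natural residual $\rho(x,u)$ is the largest of the numbers $\|x-\mathrm{prj}_D(x-\mathbb E[G])\|_\infty$ and $\|u_\xi-\mathrm{prj}_{C_\xi}(u_\xi-F)\|_\infty$, $\xi\in\Xi$.*

The function $\Theta$ is the ERM objective of [9], written for the coupled model (1) and without a recourse cost. It vanishes exactly at the solutions. Since $r_Z(z,\phi)\ge\frac12\|z-\mathrm{prj}_Z(z-\phi)\|^2$, we have

$$\rho^2\le 2\Theta/\min_\xi p_\xi. \tag{2}$$

**3.2 Lemma** (Solvability and rounding). *Problem (1) has a rational solution, and finding one is in PPAD. There is a polynomial $b$ in the input size such that any rational feasible pair with $\rho\le2^{-b}$ can be converted to an exact solution in polynomial time.*

**Proof.** The solutions are the fixed points of the projection map in the definition of $\rho$. This is a self-map of a box, computed by sums, rational multiples, maxima and minima. Etessami and Yannakakis [15] proved that such maps have rational fixed points and that finding one is in PPAD.

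Given a feasible pair, record which argument attains each maximum and minimum in this computation. The record defines a polytope that contains the pair and on which the map is affine. Minimizing $\rho$ over this polytope is a linear program whose size is polynomial in that of (1). Its value is therefore either zero or larger than $2^{-b}$, for a suitable polynomial $b$. □

**3.3 Lemma** *For fixed $n_1,n_2$, the set*

$$\Gamma_\xi=\{(x,u)\in D\times C_\xi\mid -F(\xi,x,u)\in N_{C_\xi}(u)\}$$

*can be written in polynomial time as a union of rational polytopes on each of which $G(\xi,\cdot,\cdot)$ is affine.*

**Proof.** Take the hyperplanes on which two of the affine functions in the data of $\xi$ agree. In fixed dimension they cut $D\times C_\xi$ into polynomially many cells, and $F,G$ are affine on each. Within a cell, every coordinate $j$ must satisfy one of three linear conditions: $F_j=0$; or $u_j$ is at its lower bound and $F_j\ge0$; or $u_j$ is at its upper bound and $F_j\le0$. This gives $3^{n_2}$ polytopes per cell. □

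**3.4 Proposition** *Fix $n_1,n_2$.*

*(a) If $\|G\|_\infty\le1$ on the boxes, then a pair with $\Theta\le\varepsilon$ that satisfies the second stage exactly can be found in time polynomial in the input size and $1/\varepsilon$.*

*(b) If the second stage has a unique solution for every $(\xi,x)$, then (1) can be solved exactly in polynomial time.*

**Proof.** Let $Y$ be one of the polytopes of Lemma 3.3. Every vertex of the fibre $\{u\mid(x,u)\in Y\}$ is the value at $x$ of one of polynomially many affine maps, obtained by choosing $n_2$ active constraints. Each map is feasible on a polyhedron of points $x$. Triangulate the arrangement formed in $D$ by the hyperplanes defining all these polyhedra.

Let $x^*$ lie in the relative interior of a simplex $\sigma$. A map that is feasible at $x^*$ is feasible on all of $\sigma$. Taking convex combinations, we can extend any second-stage solution at $x^*$ to an affine selection of solutions on $\sigma$, along which $G$ is affine. Moreover, $N_D(x^*)\subset N_D(x)$ for $x\in\sigma$.

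In case (b) the selection is unique, so (1) reduces to one linear feasibility problem for each simplex.

For (a), apply the extension to a solution of (1), and round the barycentric coordinates of $x^*$ to multiples of $1/k$. We obtain a grid point $x$ and second-stage solutions with

$$\mathrm{dist}_\infty(-\mathbb E[G],N_D(x))\le(n_1+1)/k .$$

Partition $\mathbb R^{n_1}$ into cubes of side $1/(k\nu)$. At each grid point, use linear programming to list the cubes that $p_\xi G(\xi,x,u)$ can reach with $(x,u)\in\Gamma_\xi$. Dynamic programming over the scenarios then gives one witness for each of the $O((k\nu)^{n_1})$ attainable sums of cube indices.

Two choices with the same sum have expectations within $1/k$ of each other. So for some witness the distance above is at most $(n_1+2)/k$. Since $r_D(x,\phi)\le\frac12\mathrm{dist}(-\phi,N_D(x))^2$, this witness has $\Theta\le n_1(n_1+2)^2/(2k^2)$. □

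## 4 Complexity analysis

**4.1 Theorem** (Hardness theorem). *$\mathrm{SVI}(n_1,n_2)$ is PPAD-complete for all $n_1\ge2$ and $n_2\ge1$. Hardness holds with equally likely scenarios in each of the following classes:*

*(a) $n_1=2$, $n_2=1$, and the number of affine pieces in each scenario is bounded by an absolute constant;*

*(b) $n_1=2$, $n_2$ is an absolute constant, $G$ and $F$ are affine, and only the constant term of $F$ depends on $\xi$.*

Membership was shown in Lemma 3.2, and dummy variables raise the dimensions. It remains to prove (a) and (b).

Each scenario will store one digit. With geometrically growing weights, as in the classical reductions to subset sum, one expectation can test whether the digits encode an answer to a search problem. The difficulty is to exclude every other solution of (1), although continuity forces a solution to exist. We do this by deforming the final test into the identity map through maps that have no zeros. The parameter of the deformation is the distance from $x$ to the origin.

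Encoding a path in a fixed point problem goes back to [19, 22]. The device of computing a bijection and then erasing its input is Bennett's [2].

### 4.1 Relays and rings

Let $\Xi=\{1,\dots,\nu\}$ and $C_i=[0,4]$. Let $z$ be the piecewise linear function that vanishes at the integers and has $z(j+\frac12)=(-1)^j/2$. Put

$$F(i,x,u)=z(u)+\tau_i(x),\qquad \tau_i(x)\in[-1,1].$$

We call scenario $i$ a *relay* and $\tau_i$ its *tilt*. Call $\{1,2\},\{3,4\}$ the *0-pairs* and $\{0,1\},\{2,3\}$ the *4-pairs*. A second-stage solution $u_i$ satisfies the following.

- If $\tau_i=0$, then $u_i\in\{0,1,2,3,4\}$.
- If $\tau_i>0$, then $u_i=0$ or $u_i$ lies between the members of a 0-pair. If $\tau_i=1$, then $u_i=0$.
- If $\tau_i<0$, then $u_i=4$ or $u_i$ lies between the members of a 4-pair. If $\tau_i=-1$, then $u_i=4$.

A *state* is an element of $\{0,\dots,4\}^\nu$. A map on states is *additive* if it has the form $\sum_i\psi_i(u_i)$, where the $\psi_i$ have integer coordinates. We write $Z(H)$ for the zero set of such a map $H$, and $\mathbf 1[\cdot]$ for an indicator.

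We work on $D=\{|x_1|+|x_2|\le K\}$, where $K$ is an absolute constant. Multiplying both $x$ and $G$ by $\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$ turns $D$ into a box and preserves solutions.

For $k=1,\dots,K$, the *ring* $\{|x_1|+|x_2|=k\}$ has an east, a north, a west and a south vertex. The axes cut the region inside the first ring, called the *core*, into four triangles. They cut the region between consecutive rings into four trapezoids. Cutting each trapezoid by a diagonal gives a triangulation of $D$. Let $\lambda_v(x)$ denote its barycentric coordinates.

To each vertex $v$ we shall attach an additive map $\Psi_v=\sum_i\psi_{v,i}$ with values in $\mathbb Z^2$. Triangulate the prisms $\sigma\times[j,j+1]$ compatibly and without new vertices. Let $G(i,\cdot,\cdot)$ be the piecewise affine interpolant of the values $\nu\,\psi_{v,i}(j)$ at the points $(v,j)$, and put $g(x,u)=\mathbb E[G]$.

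Call a state $\bar u$ a *rounding* of $u$ if $|\bar u_i-u_i|<1$ for all $i$. Then

$$g(x,u)\in\sum_v\lambda_v(x)\ \mathrm{conv}\{\Psi_v(\bar u)\mid \bar u\text{ a rounding of }u\}. \tag{3}$$

Indeed, the barycentric weights of $(x,u_i)$ at the points $(v,j)$ add up over $j$ to $\lambda_v(x)$, and they vanish unless $|j-u_i|<1$. For each $v$ with $\lambda_v(x)>0$, round the relays independently with probabilities proportional to these weights. Additivity gives (3).

### 4.2 Frames and links

A *frame* is the quadruple of maps attached to one ring, in the order east, north, west, south. Two frames are *linked*, written $\sim$, if the following holds. They can be placed, in either order, on the first and last of a bounded number of consecutive rings. The intermediate frames, and tilts vanishing outside the open annulus, can then be chosen so that $g(x,u)\ne0$ for every $x$ in the closed annulus and every second-stage solution $u$.

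Links can be concatenated, and we shall use a bounded number of them.

For nowhere vanishing scalar additive functions $E,A,W,B$, define the *cross frame*

$$[E,A,W,B]=\big((E,0),\ (0,A),\ (W,0),\ (0,B)\big).$$

Fix an integer $L\ge2$. Suppose that $H$ is additive with values in $\mathbb Z^2$, and that $A,B$ take odd values smaller than $L$ in modulus. Let $\langle H;A,B\rangle$ be the frame obtained by adding $LH$ to each of the four maps of $[1,A,-1,B]$. For scalar $R$, we abbreviate $\langle(R,0);A,B\rangle$ to $\langle R;A,B\rangle$.

At a given state, the four values of $\langle H;A,B\rangle$ wind around the origin exactly when $H=0$ and $AB<0$. One may think of the frame as selecting these states.

**4.2 Lemma** (Direct links). *Whenever the frames are defined:*

*(a) $\langle R;A,B\rangle\sim[LR+1,A,LR-1,B]$.*

*(b) $\langle H;A,B\rangle\sim\langle H';A',B'\rangle$, provided that $Z(H)=Z(H')$, that $H_1H_1'\ge0$ and $H_2H_2'\ge0$ at every state, and that $AA'>0$ and $BB'>0$ on $Z(H)$.*

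*(c) $\langle(R,Q);1,-1\rangle\sim\langle R;2Q+1,2Q-1\rangle$.*

**Proof.** Use two consecutive rings and no tilts, so that $u$ is a state. By (3), it suffices to show that zero is not a convex combination of the four values at the corners of a trapezoid. We treat the north-east trapezoid; the others are symmetric.

(a) Both north values have second coordinate $A\neq0$, and both east values equal $(LR+1,0)\ne0$.

(b) Off $Z(H)$, the vectors $H$ and $H'$ are nonzero, integral, and in a common closed quadrant. Every convex combination of $LH$ and $LH'$ therefore has $\ell_1$-norm at least $L$, while the remaining terms contribute less than $L$. On $Z(H)$, the values are $(1,0)$, $(0,A)$ and $(0,A')$, with $AA'>0$.

(c) If $R\ne0$, all first coordinates have the sign of $R$. If $R=0$, the values are $(1,LQ)$, $(0,LQ+1)$, $(1,0)$ and $(0,2Q+1)$. They all have positive inner product with $(1,\mathrm{sgn}\,Q)$ when $Q\ne0$, and with $(1,1)$ when $Q=0$. □

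The next lemma is the only place where tilts are used.

**4.3 Lemma** (Folding). *Let two cross frames differ in one entry only, equal to $T$ in the first and $T'$ in the second. Let $i_1,\dots,i_p$ be distinct relays and $e\in\{0,4\}$. Assume that:*

*(i) neither $T'$ nor the two entries on the perpendicular axis depend on these relays;*

*(ii) for each $l$, at states with $u_{i_{l+1}}=\dots=u_{i_p}=e$, moving $u_{i_l}$ within an $e$-pair does not change the sign of $T$;*

*(iii) $TT'>0$ at states with $u_{i_1}=\dots=u_{i_p}=e$.*

*Then the two frames are linked.*

**Proof.** By symmetry, suppose that the entry is the east one. Use four rings, with east vertices $v_1,\dots,v_4$ and east entries $T,T,T',T'$. The other entries are the same on all four rings. Put $\theta=\lambda_{v_2}+\lambda_{v_3}$ and

$$\tau_{i_l}=\pm\big[(\nu\theta-(p-l))_+-(\nu\theta-(p-l)-1)_+\big], \tag{4}$$

with the plus sign if $e=0$ and the minus sign if $e=4$. The other relays are not tilted.

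At every $x$ there is an $l$ such that the listed relays before $i_l$ are not tilted and those after it are forced to $e$. When $\theta=1$, all the listed relays are forced to $e$.

If $x$ is off the horizontal axis, then (3) and (i) show that the second coordinate of $g$ is a positive multiple of the north or south entry. It is therefore nonzero. On the west half-axis there is no tilt, and $g$ is the nonzero west value.

There remain three segments of the east half-axis.

- On $[v_1,v_2]$, the roundings of $u$ differ at most by a move of $u_{i_l}$ within an $e$-pair. By (ii), $T$ has the same sign at all of them.
- On $[v_2,v_3]$ we have $\theta=1$, so $T$ and $T'$ have the same sign by (iii).
- On $[v_3,v_4]$, the function $T'$ has the same value at all roundings by (i).

In each case (3) gives $g\ne0$. □

A *bit* is a $\{0,1\}$-valued function of at most one relay. A *program* $I$ is a list of distinct relays $i_1,\dots,i_p$ together with *targets* $t_l=2(a_l+b_l)$. Here $a_l,b_l$ are bits that do not depend on $i_l,\dots,i_p$. For a scalar additive function $R$, define the additive function

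$$R*I=5^pR+\sum_{l=1}^p5^{p-l}d_l,\qquad d_l=u_{i_l}-t_l .$$

Since $|d_l|\le4$, the sign of $R*I$ is that of the first nonzero number among $R,d_1,\dots,d_p$. In particular,

$$Z(R*I)=Z(R)\cap\{u_{i_l}=t_l\text{ for all }l\}. \tag{5}$$

Programs can evaluate Boolean circuits: if $u_{i_l}=t_l$, then the bit $\mathbf 1[u_{i_l}\ne4]$ is the NAND of $a_l$ and $b_l$.

**4.4 Lemma** (Computing and splitting).

*(a) If $R,A,B$ do not depend on the relays listed in $I$, then $\langle R;A,B\rangle\sim\langle R*I;A,B\rangle$.*

*(b) Suppose that $R,A,B$ do not depend on a relay whose value is denoted by $s$. If $J$ is even and $|A|,|B|<J\le L/2$, then*

$$\langle R;A,B\rangle\sim\big\langle R;\ A+J\,\mathbf 1[s\ne0],\ B+J\,\mathbf 1[s\ne4]\big\rangle .$$

**Proof.** By Lemma 4.2(a), we may work with the corresponding cross frames.

(a) Apply Lemma 4.3 to the east entry, with $T=L(R*I)+1$, $T'=LR+1$ and $e=4$. Condition (i) holds by assumption.

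For (ii), let the relays after $i_l$ equal 4, so that $d_{l+1},\dots,d_p\ge0$. If one of $R,d_1,\dots,d_{l-1}$ is nonzero, then the sign of $T$ does not depend on $u_{i_l}$. Otherwise, $T>0$ exactly when $u_{i_l}\ge t_l$. As $t_l$ is even, this condition is constant on each 4-pair.

If all the listed relays equal 4, then $T>0\iff R\ge0\iff T'>0$. This is (iii).

Next apply the lemma to the west entry, with $T=L(R*I)-1$, $T'=LR-1$ and $e=0$. The later differences are now nonpositive. The deciding condition in (ii) becomes $u_{i_l}>t_l$, which is constant on each 0-pair. In (iii), both functions are positive exactly when $R>0$.

(b) Apply Lemma 4.3 with this single relay, first to the north entry with $e=0$ and $T'=A$, and then to the south entry with $e=4$ and $T'=B$. The hypotheses hold because $\mathbf 1[s\ne e]$ is constant on $e$-pairs and vanishes at $e$. □

### 4.3 The reduction

**Proof of Theorem 4.1(a).** We reduce from the PPAD-complete problem End-of-Line [12, 22]. An instance consists of successor and predecessor circuits. They describe a loopless directed graph on $\{0,1\}^{m-1}$ with in-degrees and out-degrees at most one, in which $0$ has an outgoing arc and no incoming arc. The task is to find another vertex with exactly one incident arc.

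*Step 1: a coloured permutation.* Define $\pi$ on the words $w=(v,c)\in\{0,1\}^{m-1}\times\{0,1\}$ as follows. If $v$ is isolated, then $\pi$ fixes $(v,0)$ and $(v,1)$. Otherwise,

$$\pi(v,1)=\begin{cases}(\mathrm{succ}\,v,1)&\text{if $v$ has an outgoing arc},\\ (v,0)&\text{if not},\end{cases}$$

$$\pi(v,0)=\begin{cases}(\mathrm{pred}\,v,0)&\text{if $v$ has an incoming arc},\\ (v,1)&\text{if not}.\end{cases}$$

This map runs forward along each path in one copy of the graph and back in the other. It is a permutation, and both $\pi$ and $\pi^{-1}$ have circuits of polynomial size.

Let $f(v,c)=2c-1$. Then $f(0)=-1$ and $f(\pi(0))=1$. Any word $w\ne0$ with $f(w)\ne f(\pi(w))$ solves the instance.

*Step 2: the relays.* We use one relay $s$, two groups $w,w'$ of $m$ relays each, and relays for the gates of three circuits. A group is *binary* if all its entries lie in $\{0,2\}$. It is then identified with the word whose bits are $\mathbf 1[w_j=2]$. Put

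$$R_0(w)=\sum_{j=1}^m\mathbf 1[w_j\notin\{0,2\}],\qquad Q(w)=m\,\mathbf 1[w_m=2]-\sum_{j<m}\mathbf 1[w_j=2],$$

and $A_0=2Q+1$, $B_0=2Q-1$. For binary $w$, we have $Q(w)=0$ only at $w=0$, and

$$\mathrm{sgn}\,B_0(w)=f(w),\qquad \mathrm{sgn}\,A_0(w)=f(w)\ \text{ if }w\ne0,\qquad A_0(0)=1. \tag{6}$$

Take $J=2m+2$ and $L=2J$.

Let $\varphi_s=\pi^{-1}$ if $s=4$, and let $\varphi_s$ be the identity otherwise. Choose three programs of NAND gates on disjoint sets of new relays:

- $I_1$ computes $\varphi_s(w)$ from $w$ and $\mathbf 1[s=4]$;
- $I_2$ computes $\varphi_s^{-1}(w')$ from $w'$ and $\mathbf 1[s=4]$;
- $I_3$ computes the last bit of $\pi(w')$ from $w'$.

Let $B_1$ be twice the output bit of $I_3$, minus one. When $w'$ is binary and $I_3$ meets its targets, $B_1=f(\pi(w'))$.

Let $O_1$ be the program that copies the output bits of $I_1$ to $w'$, and let $O_2$ copy those of $I_2$ to $w$. Writing concatenations of programs as lists, put

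$$R_1=R_0(w)*(I_1,O_1,I_3,I_2),\qquad R_3=R_0(w')*I_3,\qquad R_2=R_3*(I_2,O_2,I_1).$$

By (5), the sets $Z(R_1)$ and $Z(R_2)$ coincide. Each consists of the states in which $w,w'$ are binary, $w'=\varphi_s(w)$, and all gates meet their targets.

*Step 3: the chain of frames.* Put

$$A=A_0(w)+J\,\mathbf 1[s\ne0],\qquad B=B_0(w)+J\,\mathbf 1[s\ne4],$$

$$A'=A_0(w')+J\,\mathbf 1[s\ne0],\qquad B'=B_1+J\,\mathbf 1[s\ne4].$$

On $Z(R_1)$ we have $AA'>0$: both are positive if $s\ne0$, and $w'=w$ if $s=0$. We also have $BB'>0$ there: both are positive if $s\neq4$, and if $s=4$ then $w=\pi(w')$, so (6) applies.

Let $I_0$ list the relays of $w$ with all targets zero. Then $0*I_0$ is nonnegative. It vanishes exactly when $w=0$, and so does $(R_0(w),Q(w))$. We obtain the chain

$$\begin{aligned}
\langle0;1,-1\rangle&\sim\langle0*I_0;\,1,-1\rangle&&\text{by 4.4(a)}\\
&\sim\langle(R_0(w),Q(w));\,1,-1\rangle&&\text{by 4.2(b)}\\
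&\sim\langle R_0(w);\,A_0(w),B_0(w)\rangle&&\text{by 4.2(c)}\\
&\sim\langle R_0(w);\,A,B\rangle&&\text{by 4.4(b)}\\
&\sim\langle R_1;\,A,B\rangle&&\text{by 4.4(a)}\\
&\sim\langle(0,R_2);\,A',B'\rangle&&\text{by 4.2(b)}\\
&\sim\langle R_2;\,A',B'\rangle&&\text{by 4.2(b)}\\
&\sim\langle R_3;\,A',B'\rangle&&\text{by 4.4(a)}\\
&\sim\langle R_3;\,A_0(w'),B_1\rangle&&\text{by 4.4(b).}
\end{aligned}$$

The independence hypotheses of Lemma 4.4 hold. The functions $R_0(w),A,B$ depend only on $w$ and $s$. The functions $R_3,A',B'$ depend only on $w'$, $s$ and the relays of $I_3$. None of $R_0,R_3,A_0,B_0,B_1$ depends on $s$.

Place this chain on the rings, starting at the boundary of $D$ and ending at the first ring. This fixes $K$. Attach the map $(LR_3,A_0(w'))$ to the origin.

*Step 4: every solution gives an answer.* Let $(x,u)$ solve (1). On the boundary of $D$ we have $g=x/K$, so the required inequality $\langle g,0-x\rangle\ge0$ fails. Hence $x$ is interior and $g(x,u)=0$. The links exclude all the annuli. Thus $x$ lies in the core, where there are no tilts, and $u$ is a state.

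The values at the corners of a triangle of the core are

$$(LR_3,A_0(w')),\qquad(LR_3\pm1,0),\qquad\text{and either }(LR_3,A_0(w'))\text{ or }(LR_3,B_1).$$

If $R_3\ne0$, their first coordinates have a common sign. If $R_3=0$ and $A_0(w')B_1>0$, they have positive inner product with $(\pm1,B_1)$. Both cases contradict $g=0$.

Therefore $R_3=0$ and $A_0(w')B_1<0$. So $w'$ is binary and $\mathrm{sgn}\,A_0(w')\ne f(\pi(w'))$. By (6) and $f(\pi(0))=1$, we get $w'\ne0$ and $f(w')\ne f(\pi(w'))$. This solves the End-of-Line instance.

*Step 5: size.* The number of relays and the bit lengths of all coefficients are polynomial. The triangulation of $D\times[0,4]$ is fixed, and every tilt is a sum of boundedly many functions of the form (4). Each scenario therefore has boundedly many affine pieces.

A continuous piecewise affine function on a convex domain is a maximum of minima of its pieces [21]. With boundedly many pieces, such an expression can be found by enumeration. The reduction thus runs in polynomial time. □

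**Proof of Theorem 4.1(b).** Consider the barycentric coordinate functions of the fixed triangulation of $D\times[0,4]$, the function $z$, and the functions $\theta$ of Lemma 4.3. By [21], they are affine combinations of $(x,u)$ and the outputs of one fixed network of gates

$$y_k=\big(a_k(x,u,y_1,\dots,y_{k-1})\big)_+,\qquad a_k\text{ affine}.$$

Each use of (4) adds two gates, $(\nu\theta-a)_+$ and $(\nu\theta-a-1)_+$. Only the number $a$ depends on the scenario; for a relay that is not listed we take $a=\nu$.

For a sufficiently large bound $\bar y$, each gate is equivalent to $-(y_k-a_k)\in N_{[0,\bar y]}(y_k)$. Adjoin the gates as second-stage variables. Then $F$ and $G$ become affine, only the constant term of $F$ depends on the scenario, and the solutions are unchanged apart from the new coordinates. □

**4.5 Corollary** *Let $n_1\ge2$. Unless all problems in PPAD are solvable in polynomial time, no algorithm for $\mathrm{SVI}(n_1,n_2)$ attains $\Theta\le\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. This holds even when $\|G\|_\infty\le1$.*

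**Proof.** Multiplying $G$ by a positive number does not change the solutions. Combine Theorem 4.1 with (2) and Lemma 3.2. □

**4.6 Remark** The reduction uses coefficients of exponentially different sizes, and second stages with several solutions. By Proposition 3.4, high precision and multiplicity are both essential to the hardness. We have not optimized the constant in Theorem 4.1(b), and we do not settle the case of affine data with scalar recourse and $n_1\geq 2$.

## 5 Application to Walras equilibrium

**5.1 Theorem** (Incomplete markets). *There is a class of economies as in Example 2.5 with the following properties:*

- *the numbers of agents, of goods per state and of activities are absolute constants;*
- *states are equally likely, endowments are strictly positive, and technologies are nonnegative;*
- *utilities are state-independent, separable, piecewise linear, concave and nondecreasing;*
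- *every economy in the class has an equilibrium.*

*For this class, given $b$ in unary, it is PPAD-hard to compute the activity levels and relative spot prices of an equilibrium to within $2^{-b}$.*

**Proof.** We use a large agent who confines prices to an interval, a device from [5].

*Step 1: a normal form.* Take an instance from Theorem 4.1(b). Rescale it so that $x\in[0,1]^2$ and the second-stage variables, now called $q_j$, lie in $[1,2]$. Adjoin second-stage copies $1+x_k$ of the first-stage variables, and a mirror image $3-q_j$ of every second-stage variable. After substitution and reordering, we have

$$F=Mq+d_\xi-(x_1,x_2,0,\dots,0),\qquad G_k=\kappa_k-\langle t_{\xi,k},q\rangle,\qquad q\in[1,2]^n, \tag{7}$$

where $n$ is an absolute constant, $t_{\xi,k}\ge0$ and $\kappa_k>0$. The mirror variables supply these signs, and the constant term of $G$ has been replaced by its mean.

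Let $0<\eta\le\frac14$. Add two coordinates $q_{n+1},q_{n+2}$, and define affine functions $\Phi_j(\xi,q)$ for $j\le n+2$. For $j\le n$, let $\Phi_j$ be $F_j$ with each $x_k$ replaced by $(3-2q_{n+k})/(3\eta)$. Put $\Phi_{n+k}=q_{n+k}-\frac32$.

Choose $\sigma$ so large that

$$\sigma q_j-\Phi_j(\xi,q)=\alpha_{j0}(\xi)+\sum_{l=1}^{n+2}\alpha_{jl}q_l$$

is positive on $[1,2]^{n+2}$ and $\alpha_{jj}>0$. Choose $\mu$ larger than the modulus of every coefficient $\alpha$.

*Step 2: the economy.* There is one good today, and every agent owns one unit of it. Tomorrow there are goods $0,\dots,n+2$. Today's utility is $c^1$ unless stated otherwise.

- *Buyer $j$*, for $j=1,\dots,n+2$, owns $\alpha_{jj}$ of good $j$ and $\mu+\alpha_{jl}$ of each other good $l$. Its future utility is $c_j+3\sum_{l\ne j}\min\{c_l,\mu\}$.
- *Investor $k$*, for $k=1,2$, owns one unit of each future good and has utility $\eta(\kappa_k+\frac32)c^1+\mathbb E[c_0]$. Its activity turns one unit of today's good into the bundle $\eta\,t_{\xi,k}$ of goods $1,\dots,n$, together with $\eta$ units of good $n+k$.
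- The *regulator* has future utility $c_0+\sum_{j\ge1}(c_j+\min\{c_j,\Lambda\})$. It owns $\Lambda$ units of good 0. Of each other good, it owns the amount that brings the total endowment to $\Lambda+\sigma+(n+1)\mu$.

For activity levels $y\in[0,1]^2$, there is a bound $\omega$, independent of $\Lambda$, such that the regulator owns at least $\Lambda-\omega$ of every good and every total supply is at most $\Lambda+\omega$. We take $\Lambda$ large, and in particular $\Lambda>(4n+9)\omega$.

*Step 3: equilibrium prices.* The regulator's utility is strictly increasing, so all equilibrium prices are positive. Hence $y\in[0,1]^2$, all budgets are exhausted, and all markets clear exactly.

Fix a state, with spot prices $p_l$. The regulator spends at least $(\Lambda-\omega)\sum_lp_l$ and consumes at most $\Lambda+\omega$ of each good. Its consumption therefore satisfies

$$p_jc_j\ge(\Lambda-\omega)p_j-2\omega\sum_{l\ne j}p_l .$$

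It follows that it consumes every good whose price is at least half the largest price.

Let $\lambda$ be its marginal utility of income. Its marginal utilities for goods lie in $[1,2]$. So $\lambda p_l\ge1$ for all $l$, and $\lambda p_l\le2$ for the dearest good, which it consumes. Every price is thus at least half the largest, and it consumes all goods. In particular $\lambda p_0=1$, and $q_j:=p_j/p_0\in[1,2]$.

At such prices, buyer $j$ purchases $\mu$ units of each other good. It spends its remaining income, $\sigma q_j-\Phi_j$ in units of good 0, on good $j$. Investors buy only good 0. If $o_j$ is the output of good $j$, the regulator is left with $\Lambda+o_j+\Phi_j/q_j$.

It accepts less than $\Lambda$ only if $q_j=2$, and more than $\Lambda$ only if $q_j=1$. Together with the investors' optimality conditions, this gives

$$-\Phi_j-o_jq_j\in N_{[1,2]}(q_j),\qquad \mathbb E[\langle t_{\boldsymbol\xi,k},q\rangle+q_{n+k}]-\kappa_k-\tfrac32\in N_{[0,1]}(y_k). \tag{8}$$

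Conversely, (8) is a continuous variational inequality on a box, so it has a solution. At that solution the regulator's net trades are bounded independently of $\Lambda$. For large $\Lambda$, the plans just described are therefore feasible and optimal, and the market for good 0 clears by Walras' law. So an equilibrium exists.

*Step 4: recovering a solution.* For $j=n+k$, condition (8) gives $q_{n+k}=\frac32/(1+\eta y_k)$. Hence

$$\big|q_{n+k}-\tfrac32\big|\le2\eta,\qquad\Big|\frac{3-2q_{n+k}}{3\eta}-y_k\Big|\le\eta .$$

For $j\le n$ we have $0\le o_jq_j\le4\eta\bar t$, where $\bar t$ is the largest entry of the vectors $t_{\xi,k}$. Thus $x=y$ and the first $n$ relative prices have natural residual at most $(2+4\bar t)\eta$ in (7).

The natural residual has a Lipschitz constant of polynomial bit length. We may therefore choose $\log(1/\eta)$ and $b$ polynomial in the size of (7), so that Lemma 3.2 applies to any $2^{-b}$-approximation after projection onto the boxes. This yields an exact solution of (7). All the data of the economy have polynomial bit length. □

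## 6 A solution procedure for one here-and-now variable

**6.1 Theorem** (Polynomial solvability). *For every fixed $n_2$, the problem $\mathrm{SVI}(1,n_2)$ can be solved in polynomial time.*

We first trace one path of solutions in each scenario. By the mountain climbing theorem [17, 24], such paths can be traversed together while keeping a common value of $x$. We use an inductive proof of this classical fact to search the joint traversal without constructing it.

### 6.1 Paths and passages

Assume that $D=[0,1]$. We use Browder's theorem [3]: if $C$ is compact and convex and $\varphi:[0,1]\times C\to C$ is continuous, then $\{(x,u)\mid\varphi(x,u)=u\}$ has a connected component meeting both $x=0$ and $x=1$.

Apply it to $\varphi=\mathrm{prj}_{C_\xi}(u-F)$. Among the polytopes of Lemma 3.3 there is then a chain from $x=0$ to $x=1$ in which consecutive members intersect. Graph search and linear programming give, in polynomial time, a polygonal path $\gamma_\xi\subset\Gamma_\xi$ from $x=0$ to $x=1$, with $G$ affine on each edge.

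Let $0=x_0<\dots<x_M=1$ be the first coordinates of the vertices of all these paths. A point with first coordinate $x_a$ has *level* $a$. Subdivide the paths so that each edge joins equal or adjacent levels. The total number of edges remains polynomial.

A *configuration* consists of one vertex from each path, all at the same level. It satisfies the second stage, and we write $g$ for its value of $\mathbb E[G]$.

A *passage* consists of one subpath of each $\gamma_\xi$, possibly reversed or reduced to a vertex. All its subpaths must start at one level $a$, end at one level $b\ge a$, and stay between these levels. Its two ends are configurations, and its *size* is its total number of edges. It is *elementary* if each subpath has at most one edge.

**6.2 Lemma** *The ends of a non-elementary passage are joined by a chain of at most three passages of strictly smaller size, in which consecutive passages share an end. The chain can be found in polynomial time.*

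**Proof.** Let $X$ be the end at level $a$, and $X'$ the end at level $b$.

Suppose first that no subpath has a second vertex at level $a$. Then $a<b$, and all the first edges lead to level $a+1$. These edges form one passage. The remainders stay between levels $a+1$ and $b$, and form another. Both are smaller, since the given passage is not elementary.

Otherwise, choose a scenario $\xi$ whose subpath has a second vertex at level $a$. Let $\beta$ be its initial part, up to the first such vertex. Let $X''$ be the configuration obtained from $X$ by moving scenario $\xi$ to the end of $\beta$. Deleting $\beta$ leaves a smaller passage between $X''$ and $X'$. It remains to join $X$ to $X''$.

Let $h$ be the highest level on $\beta$. If $h=a$, then $\beta$ is a single edge. With the other scenarios at rest, it forms a passage of size one.

If $h>a$, define a configuration $Y$ as follows. Put scenario $\xi$ at a vertex of $\beta$ of level $h$, and put every other scenario at its first visit to level $h$. The two parts of $\beta$, one of them reversed, give passages from $X$ to $Y$ and from $X''$ to $Y$. Each omits at least one edge of $\beta$, so each is smaller. □

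### 6.2 The method

> **Passage search for (1) with $n_1=1$**
>
> **Step 0.** Compute the paths $\gamma_\xi$. If $g\ge0$ at their initial configuration, or $g\le0$ at their final one, return that configuration. Otherwise let $\mathcal P$ be the passage formed by the whole paths.
>
> **Step 1.** While $\mathcal P$ is not elementary, apply Lemma 6.2. Replace $\mathcal P$ by a member of the chain whose end values of $g$ have nonpositive product.
>
> **Step 2.** Interpolate linearly between the ends of $\mathcal P$, and return a point at which $\mathbb E[G]=0$.

**Proof of Theorem 6.1.** A configuration returned in Step 0 solves (1), because $N_D(0)=(-\infty,0]$ and $N_D(1)=[0,\infty)$.

Otherwise $g$ has opposite signs at the ends of the initial passage. Whenever the end values of a chain have nonpositive product, the same holds for one of its members. So Step 1 can always be carried out. The size decreases at each iteration, and only the original vertices are used. The number of iterations and all bit lengths are therefore polynomial.

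Along the interpolation of an elementary passage, all scenarios have the same value of $x$. Each stays at a vertex or on one edge of its path, so the second stage holds throughout and $\mathbb E[G]$ is affine. Step 2 thus finds an exact rational solution of (1). □
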